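# ARBITRARILY SMALL OVER-RELAXATION OPTIMALLY ACCELERATES A PARALLEL PROJECTION ALGORITHM FOR NONEXPANSIVE CYCLIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the parallel projection algorithm of Thakur and Varghese for a system of three variational inequalities in a Hilbert space. We assume that their mappings $g_i$ are the identity, that the composite of the three projection mappings is nonexpansive, and that a solution exists. With the three relaxation sequences in $[0,1]$, the best worst-case residual after $n$ steps has order $n^{-1/2}$. With *any* larger interval it has order $1/n$, and no real sequences do better. For each $\varepsilon>0$ and each horizon $n$, we construct problem-independent sequences that attain $C_\varepsilon/n$ for nonlinear mappings. One takes values in $[0,1+\varepsilon]$ (or $[-\varepsilon,1]$) and the other two in $\{0,1\}$. No anchor or inertial term is added. Acceleration is impossible if the three sequences are equal, or if general mappings $g_i$ are allowed.

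**Keywords:** system of variational inequalities, parallel projection method, over-relaxation, nonexpansive mapping, lower bound.

**2020 AMS Subject Classification:** 47H09, 47J26, 90C33.

## 1. Introduction

Projection methods are the standard tool for coupled variational inequalities. Verma [16] applied them to a system of two relaxed cocoercive inequalities. Shang et al. [13] and Cho and Qin [5] treated three inequalities, and Yang et al. [18] updated the unknowns in parallel. Thakur and Varghese [15] gave a parallel algorithm for an extended system of three inequalities, in which each unknown has its own relaxation sequence in $[0,1]$. Their estimate deteriorates as their contraction constants approach one. We ask what rate can be guaranteed uniformly in these constants, and whether three different sequences are of any use.

For one nonexpansive mapping the rates are known. Mann's iteration has residual $O(n^{-1/2})$, by Baillon and Bruck [3] and Cominetti et al. [6], and no choice of its parameters improves this order [7]. The order $1/n$ is obtained by adding an anchor, as in Sabach and Shtern [12] and Lieder [10], or a momentum term, as in Yoon et al. [19]. Park and Ryu [11] proved its optimality.

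Less is known about acceleration by step sizes alone. Altschuler and Parrilo [1] and Wang et al. [17] obtained partial acceleration in convex minimization by means of very long steps. The closest work we know is that of Shugart and Altschuler [14], who use unequal and periodically negative steps in the two blocks of gradient descent-ascent. They reach optimal rates on bilinear, quadratic and strongly convex-concave problems. On general convex-concave problems they reach the unaccelerated extragradient rate.

We show that, when $g_i=I$, the interval $[0,1]$ is exactly what limits the algorithm of [15]. Inside it, three sequences give no better order than one. An arbitrarily small enlargement at either end gives the order $1/n$, without linearity, smoothness or strong monotonicity. To our knowledge, this order has not previously been obtained for general nonexpansive mappings by bounded relaxation alone.

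Several ideas are borrowed. The probabilistic reading of Mann's coefficients comes from [3, 6]. The construction was suggested by the passage from diffusive to ballistic motion in lifted Markov chains [9] and quantum walks [2]. As in [19], the memory of the method shortens as the horizon approaches. Comparing orbits at all pairs of times is a device of nonlinear semigroup theory [8].

## 2. Preliminaries

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_K$. Let $T_i,g_i,h_i:H\to H$ and $\rho_i>0$ for $i=1,2,3$. In projection form, the system of [15] asks for $x^*,y^*,z^*\in H$ such that

$$
\begin{aligned}
g_1(x^*)&=P_K[h_1(y^*)-\rho_1T_1(y^*)],\\
g_2(y^*)&=P_K[h_2(z^*)-\rho_2T_2(z^*)],\\
g_3(z^*)&=P_K[h_3(x^*)-\rho_3T_3(x^*)].
\end{aligned}\tag{1}
$$

The operators $T_i$ in [15] have three arguments, but Definition 2(viii) there, with $x=x'$, makes them independent of the last two. See [4] on this type of hypothesis.

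Until Section 5 we take $g_i=I$ and put $F_i=P_K(h_i-\rho_iT_i)$. Then (1) becomes

$$x^*=F_1y^*,\qquad y^*=F_2z^*,\qquad z^*=F_3x^*.\tag{2}$$

Write $G=F_1F_2F_3$ and $A=I-G$.

**Definition 1.** A problem (2), with arbitrary mappings $F_i:H\to H$, is *admissible* if $G$ is nonexpansive and has a fixed point.

In that case $A$ is monotone.

**Special cases.**

(a) The problems with $g_i=I$ covered by [15, Theorem 4] are admissible. In the notation of that theorem, the $F_i$ have Lipschitz constants $k_1=\theta_1+\theta_2$, $k_2=\theta_4+\theta_5$ and $k_3=\theta_7+\theta_8$. Its conditions give $\alpha_n\ge k_3\gamma_n\ge k_3k_2\beta_n\ge k_3k_2k_1\alpha_n$, with $\alpha_n>0$ for some $n$. Hence $k_1k_2k_3\le1$.

(b) Let $K=H=\mathbb C$, $h_i=I$, $\rho_i=1$ and $T_i=(1-c_i)I$ with $|c_i|<1$. Then $F_i=c_iI$ and the solution is zero. The operator $T_i$ is $\mu_i$-Lipschitz with $\mu_i=|1-c_i|$. For any $\phi>0$ it is relaxed $(\phi,\psi_i)$-cocoercive with $\psi_i=1-\operatorname{Re}c_i+\phi\mu_i^2$. The corresponding constant of [15] is $(1-2\psi_i+2\phi\mu_i^2+\mu_i^2)^{1/2}=|c_i|<1$. We call these instances of (a) the *planar problems*.

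If $U$ is nonexpansive on a Hilbert space and $t>0$, the equation $Y+t(Y-UY)=X$ has a solution $Y$ for every $X$, by the contraction principle. We need two elementary estimates.

**Lemma 2.** *Let $U,t,X,Y$ be as above. If $\|U^jX-X\|\le D$ for $1\le j\le N$, then $\|Y-UY\|\le D/N+D/t$.*

*Proof.* Put $f=Y-UY$ and $Z_j=U^jX-X$. Nonexpansiveness gives $\|Z_{j+1}+tf+f\|\le\|Z_j+tf\|$, so

$$\|Z_{j+1}+tf\|^2+2\langle Z_{j+1},f\rangle+2t\|f\|^2\le\|Z_j+tf\|^2.$$

Summing over $0\le j<N$ yields $2Nt\|f\|^2\le2tD\|f\|+2ND\|f\|$. □

**Lemma 3.** *Let $G$ be nonexpansive and $m_k=m_{k-1}-\lambda_kAm_{k-1}$, with $\lambda_k\in[1/5,4/5]$. For every $p\in H$ and $k\ge1$,*

$$\|Am_k\|\le\|Ap\|+\frac{5\|m_0-p\|}{2\sqrt k}.$$

*Proof.* Let $p_k$ be the same iteration started at $p$. Both residual sequences are nonincreasing, since $\|Am_j\|\le\|m_j-Gm_{j-1}\|+\|m_j-m_{j-1}\|=\|Am_{j-1}\|$. Also,

$$\|m_j-p_j\|^2\le\|m_{j-1}-p_{j-1}\|^2-\lambda_j(1-\lambda_j)\|Am_{j-1}-Ap_{j-1}\|^2.$$

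Hence $\|Am_j-Ap_j\|\le5\|m_0-p\|/(2\sqrt k)$ for some $j<k$. □

We also use two classical facts. *Bernstein's inequality* says that a polynomial $f$ of degree at most $d$ satisfies $\max|f'|\le d\max|f|$ on the unit circle. *Hoeffding's lemma* says that a random variable $Z$ with values in an interval of length one satisfies $\mathbb Ee^{sZ}\le e^{s\mathbb EZ+s^2/8}$ for all real $s$.

## 3. Algorithm

The following is Algorithm 1 of [15] for $g_i=I$, with real parameters allowed.

**Algorithm 1.** *Given $x_0,y_0,z_0\in H$, put*

$$
\begin{aligned}
x_{n+1}&=(1-\alpha_n)x_n+\alpha_nF_1y_n,\\
y_{n+1}&=(1-\beta_n)y_n+\beta_nF_2z_n,\\
z_{n+1}&=(1-\gamma_n)z_n+\gamma_nF_3x_n.
\end{aligned}
$$

A *schedule* is a sequence of triples $(\alpha_k,\beta_k,\gamma_k)$ fixed in advance. The residual is

$$\operatorname{res}_n=\|x_n-F_1y_n\|+\|y_n-F_2z_n\|+\|z_n-F_3x_n\|.$$

For an interval $J$, put $R_n(J)=\inf\sup\operatorname{res}_n$. The infimum is over schedules with entries in $J$. The supremum is over all admissible problems and all initial points whose components are within distance one of those of a solution.

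Fix an admissible problem and $\tau\in[1/2,2]$ with $\tau\ne1$. Put

$$b_k=\begin{cases}1,&k\text{ odd},\\-\tau,&k\text{ even},\end{cases}\qquad\lambda_k=\frac1{1+b_k^2}\in\Big[\frac15,\frac45\Big],\qquad\nu=\lambda_1+\lambda_2.$$

Our schedules make Algorithm 1 carry out the following recursion, whose iterations we call *sweeps*.

**Algorithm 2.** *Given $X_0=(m_0,w_0)\in H^2$ and damping factors $r_k\in[0,1]$, define $X_k=(m_k,w_k)$ by*

$$
\begin{aligned}
q_k&=m_{k-1}+b_kr_kw_{k-1},& e_k&=Aq_k,\\
m_k&=m_{k-1}-\lambda_ke_k,& w_k&=r_kw_{k-1}-\lambda_kb_ke_k.
\end{aligned}\tag{3}
$$

**Lemma 4.** *Let $X_0=(x_0,0)$ and $k\ge1$. There is a schedule of length $3k+2$, depending only on $\tau$ and $r_1,\dots,r_k$, after which Algorithm 1 has $x=m_k$, $z=F_3x$ and $y=F_2z$. Its entries satisfy*

$$\min(0,1-\tau)\le\alpha_j\le\max(1,1/\tau),\qquad\beta_j,\gamma_j\in\{0,1\}.$$

*If all damping factors vanish, its entries lie in $[0,1]$.*

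*Proof.* By (3), $m_j+b_jw_j=Gq_j$ and $m_j-w_j/b_j=m_{j-1}-r_jw_{j-1}/b_j$. We arrange that, after sweep $j$,

$$x=m_j-w_j/b_j,\qquad F_1y=m_j+b_jw_j.\tag{4}$$

For $j=1$, use the triples $(0,0,1)$ and $(0,1,0)$. For $j\ge2$, use $(a_j,0,0)$, $(a_j',0,1)$ and $(0,1,0)$, where

$$a_j=\frac{1-\tau r_j}{1+b_{j-1}^2},\qquad a_j'=\frac{r_j(1+b_j^2)}{\tau+r_jb_j^2}.$$

Since $b_{j-1}b_j=-\tau$, the first step gives $x=q_j$. At this point $F_1y-x=-(\tau+r_jb_j^2)w_{j-1}/b_j$. The second step therefore gives $x=m_{j-1}-r_jw_{j-1}/b_j$ and $z=F_3q_j$. The third gives $F_1y=Gq_j$, which proves (4).

Finish with $(\lambda_k,0,0)$, $(0,0,1)$ and $(0,1,0)$. The stated ranges follow from the formulas for $a_j$ and $a_j'$. □

We now analyze Algorithm 2, giving $H^2$ its Hilbert norm. Put

$$u_k=\tfrac12(q_k+Gq_k),\qquad\xi_k=(u_k,e_k),\qquad Q(u,e)=\langle u,e\rangle.$$

Primes refer to a second run with the same parameters. Tildes denote differences, so that $\tilde X_k=X_k-X_k'$. For any indices $j,k$,

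$$2Q(\xi_j-\xi_k')=\|q_j-q_k'\|^2-\|Gq_j-Gq_k'\|^2\ge0,\tag{5}$$

and the same holds within one run. Expanding (3) gives

$$\|\tilde X_{k-1}\|^2-\|\tilde X_k\|^2=(1-r_k^2)\|\tilde w_{k-1}\|^2+2\lambda_kQ(\tilde\xi_k).\tag{6}$$

In the rest of this section the damping is constant: $r_k=r=1-1/\ell$, where $\ell\ge2$ is real. By (6), the mapping $U=U_\ell:X_0\mapsto X_2$ is nonexpansive. We call $\|X-UX\|$ the *speed* of $X$. It does not increase along an orbit of $U$.

Constants $C$ depend only on $\tau$ and may change from line to line. The symbol $O(t)$ denotes a vector or number of norm at most $Ct$.

**Lemma 5.** *There is $\ell_0=\ell_0(\tau)\ge2$ with the following property. If $\ell\ge\ell_0$ and $X_0$ has speed at most $v$, then $e_k=O(v)$ and $w_k=O(\ell v)$ for all $k$. Moreover, for every $p\in H$,*

$$\langle m_2-m_0+\nu Ap,\ m_0-p\rangle\le C\ell v\,(v+\|Ap\|).\tag{7}$$

*Proof.* The hypothesis gives

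$$\lambda_1e_1+\lambda_2e_2=O(v),\qquad(1-r^2)w_0+r\lambda_1e_1-\tau\lambda_2e_2=O(v).$$

With $f=(1-r^2)w_0/(r+\tau)$, it follows that $e_1=-f/\lambda_1+O(v)$ and $e_2=f/\lambda_2+O(v)$. Also,

$$q_1-q_2=(r+\tau r^2)w_0+\lambda_1(1-\tau r)e_1=\ell'f+O(\|f\|+v),$$

where $\ell/4\le\ell'\le6\ell$. Dividing the inequality $\langle e_1-e_2,q_1-q_2\rangle\ge0$ by $\ell'$, we get

$$2\|f\|^2\le Cv\|f\|+C(\|f\|+v)^2/\ell.$$

For large $\ell$ this forces $f=O(v)$. Thus $e_1,e_2=O(v)$ and $w_0,w_1=O(\ell v)$. The same argument applies to each $X_{2s}$.

For (7), substitute $q_i=m_0+O(\ell v)$ in $\sum_{i=1}^2\lambda_i\langle e_i-Ap,q_i-p\rangle\ge0$. □

The next lemma passes between approximate fixed points of $G$ and of $U$, losing only a factor close to one.

**Lemma 6.** *Let $\ell\ge\ell_0$ and $v>0$, and let $B$ be sufficiently large in terms of $\tau$.*

*(a) If $\nu\|Ap\|\le v$, there is $Y\in H^2$ of speed at most $(1+C/B)v$ with $\|Y-(p,0)\|\le CB\ell v$.*

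*(b) If $Y=(m,w)$ has speed at most $v$, there is $p\in H$ with $\nu\|Ap\|\le(1+C/B)v$ and $\|p-m\|\le CB\ell v$.*

*Proof.* Put $t=B\ell$. In both parts write $Y=(m,w)$ and $UY-Y=(\hat m,\hat w)$.

(a) Solve $Y+t(Y-UY)=(p,0)$, and let $s$ be the speed of $Y$. Then $m-p=t\hat m$ and $w=t\hat w$. Lemma 5 gives

$$\|\hat w\|\le Cs/B,\qquad\|\hat m\|^2\le vs+Cs(s+v)/B.$$

Hence $s^2\le vs+Cs(s+v)/B$, and $s\le(1+C/B)v$ for large $B$. The distance in question is $ts$.

(b) Solve $p+t\nu Ap=m$, and put $s=\nu\|Ap\|$. By (7), $s^2\le vs+Cv(v+s)/B$. If $s\ge v$, this gives $s\le(1+2C/B)v$. Again the distance is $ts$. □

The following estimate is the central one, and it is where $\tau\ne1$ is used. Consider the vectors $\xi_k$ and $\xi_k'$ of two runs, for $1\le k\le2N$. Let $\mathcal N_1$ be the list of the $2N$ vectors with odd index, and $\mathcal N_2$ the list of those with even index. Define

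$$Q_{ij}=\sum_{\xi\in\mathcal N_i}\sum_{\eta\in\mathcal N_j}Q(\xi-\eta).$$

Every summand is nonnegative by (5). Define also

$$\bar m=\frac1N\sum_{s=0}^{N-1}\tilde m_{2s},\qquad V^2=\frac1N\sum_{s=0}^{N-1}\|\tilde m_{2s}-\bar m\|^2,\qquad\Omega=\max_{0\le s\le N}\|\tilde X_{2s}-\tilde X_0\|.$$

**Lemma 7.** *Let $N\ge\ell\ge\ell_0$, let $X_0'$ have speed at most $v$, and put $\delta=\ell v$. If*

$$\sum_{k=0}^{2N}\|\tilde w_k\|^2\le\ell\delta^2,\qquad Q_{11}+Q_{22}\le N\delta^2,\tag{8}$$

*then $V^2\le C\delta(\Omega+Nv)$.*

*Proof.* Put $\Delta=\sqrt{N\ell}\,v$, so that $\delta\le\Delta\le Nv$ and $\Delta^2=Nv\delta$.

*Step 1: linear relations.* For $1\le s\le N$, let $\omega_s=\|\tilde w_{2s-2}\|+\|\tilde w_{2s-1}\|+\|\tilde w_{2s}\|$. By (8) and the Cauchy–Schwarz inequality,

$$\sum_s\omega_s^2\le CN\delta^2,\qquad\sum_s\omega_s\le CN\delta,\qquad\frac1\ell\sum_{k=0}^{2N}\|\tilde w_k\|\le C\Delta.$$

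Since $\lambda_kb_k\tilde e_k=r\tilde w_{k-1}-\tilde w_k$, both $\tilde e_{2s-1}$ and $\tilde e_{2s}$ are $O(\omega_s)$. Therefore

$$\tilde u_{2s-1}=\tilde m_{2s-2}+O(\omega_s),\qquad\tilde u_{2s}=\tilde m_{2s-2}+O(\omega_s).\tag{9}$$

For $0\le s\le N$, let $\sigma_1(s)=\sum_{j=1}^s\tilde e_{2j-1}$, $\sigma_2(s)=\sum_{j=1}^s\tilde e_{2j}$ and $\sigma=\sigma_1-\sigma_2$. Summing (3) gives

$$
\begin{aligned}
\lambda_1\sigma_1(s)+\lambda_2\sigma_2(s)&=\tilde m_0-\tilde m_{2s},\\
\lambda_1\sigma_1(s)-\tau\lambda_2\sigma_2(s)&=\tilde w_0-\tilde w_{2s}-\frac1\ell\sum_{k=0}^{2s-1}\tilde w_k.
\end{aligned}
$$

Solving these equations, we obtain

$$\sigma_i(s)=O(\Omega+\Delta),\qquad\sigma(s)=\kappa\,\tilde m_{2s}+c+O(\|\tilde w_{2s}\|+\Delta),\tag{10}$$

where $c\in H$ does not depend on $s$, and

$$\kappa=\frac{(1-\tau)^2}{1+\tau}>0.$$

*Step 2: pairs of opposite parity.* As $Q$ is a quadratic form and the two lists have equal length,

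$$2Q_{12}=Q_{11}+Q_{22}+2Q\Big(\sum_{\mathcal N_1}\xi-\sum_{\mathcal N_2}\xi\Big).$$

The last argument equals $\sum_s(\tilde\xi_{2s-1}-\tilde\xi_{2s})+2\sum_s(\xi_{2s-1}'-\xi_{2s}')$. By Lemma 5, $u_{2s-1}'-u_{2s}'=O(\delta)$ and $e_k'=O(v)$. So its first component is $O(N\delta)$ by (9), and its second is $O(\Omega+Nv)$ by (10). Hence

$$Q_{12}+Q_{22}\le CN\delta(\Omega+Nv).\tag{11}$$

*Step 3: a signed sum over pairs of times.* The bilinear form $[(u,e),(u',e')]=\langle u,e'\rangle+\langle u',e\rangle$ satisfies

$$[\eta_1-\eta_2,\eta_3-\eta_4]=Q(\eta_1-\eta_4)+Q(\eta_2-\eta_3)-Q(\eta_1-\eta_3)-Q(\eta_2-\eta_4).\tag{12}$$

For $1\le s,t\le N$, let $\chi(s,t)=\mathbf 1_{t\le s}-s/N$, and set

$$\Gamma=\sum_{s,t}\chi(s,t)\,[\tilde\xi_{2s-1}-\tilde\xi_{2s},\ \tilde\xi_{2t}].$$

Apply (12) with $(\eta_3,\eta_4)=(\xi_{2t},\xi_{2t}')$, taking $(\eta_1,\eta_2)$ to be first $(\xi_{2s-1},\xi_{2s})$ and then $(\xi_{2s-1}',\xi_{2s}')$. Each summand of $Q_{12}$ and of $Q_{22}$ appears once, with a coefficient of modulus at most one. Thus

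$$|\Gamma|\le Q_{12}+Q_{22}.\tag{13}$$

On the other hand, let $\bar\sigma=\frac1N\sum_{s=0}^{N-1}\sigma(s)$. Summation by parts gives $\Gamma=\Gamma_1+\Gamma_2$, where

$$\Gamma_1=\sum_t\langle\bar\sigma-\sigma(t-1),\ \tilde u_{2t}\rangle,\qquad\Gamma_2=\sum_s\Big\langle\tilde u_{2s-1}-\tilde u_{2s},\ \sigma_2(s)-\frac sN\sigma_2(N)\Big\rangle.$$

By (9) and (10), $\Gamma_2=O(N\delta(\Omega+Nv))$.

The vectors $\bar\sigma-\sigma(t-1)$ sum to zero, so in $\Gamma_1$ we may replace $\tilde u_{2t}$ by $\tilde u_{2t}-\bar m$. With $d_t=\tilde m_{2t-2}-\bar m$, relations (9) and (10) give

$$\bar\sigma-\sigma(t-1)=-\kappa d_t+O(\omega_t+\Delta),\qquad\tilde u_{2t}-\bar m=d_t+O(\omega_t).$$

Therefore $\Gamma_1=-\kappa NV^2+O(NV\Delta+N\Delta^2)$. Combining this with (11) and (13), we find

$$\kappa V^2\le CV\Delta+C\delta(\Omega+Nv).$$

Since $CV\Delta\le\kappa V^2/2+C^2\Delta^2/(2\kappa)$ and $\Delta^2=Nv\delta$, the lemma follows. □

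We deduce that an orbit starting near a slow orbit eventually moves almost as slowly over long time spans.

**Lemma 8.** *There is $C_1=C_1(\tau)$ with the following property. Let $L\ge N\ge\ell\ge\ell_0$, with $N$ an even integer, and let $v>0$. Suppose that $Y$ has speed at most $v$ and $\|X-Y\|\le Lv$. Then*

$$\|U^{s+j}X-U^sX\|\le jv+C\sqrt{N\ell}\,v$$

*for all integers $s\ge C_1NL^2/\ell^2$ and $0\le j\le N/2$.*

*Proof.* Write $X(s)=U^sX$, $X'(s)=U^sY$ and $\delta=\ell v$. Define

$$D(s)=\max_{0\le j\le N}\|X(s+j)-X(s)\|,$$

$$\Phi(s)=D(s)^2+\|X(s)-X'(s)\|^2+\frac1N\sum_{Z,W\in\{X,X'\}}\ \sum_{j=0}^{N-1}\|Z(s+j)-W(s)\|^2.$$

Each norm here is nonincreasing in $s$ and is at most $2Lv+Nv\le3Lv$. Thus $\Phi(0)\le54L^2v^2$. Among the first $\lceil270L^2/\ell^2\rceil$ consecutive intervals of length $N+1$, there is one, $[s_0,s_0+N+1]$, on which $\Phi$ decreases by at most $\delta^2/5$. We have $s_0+N\le C_1NL^2/\ell^2$ for a suitable $C_1$. Shift the time origin so that $s_0=0$.

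We check (8). Its first inequality follows from (6), applied to the second term of $\Phi$, because $1-r^2\ge1/\ell$.

For the second, note that a run shifted by $2j$ sweeps is again a run. By (6), the decrease of $\|Z(s+j)-W(s)\|^2$ on our interval is at least

$$\frac25\sum_{k=1}^{2N}Q(\xi^Z_{k+2j}-\xi^W_k),$$

where the superscript names the run. Every ordered pair counted in $Q_{11}+Q_{22}$, or its reverse, occurs in one of these sums. Hence $Q_{11}+Q_{22}\le2\cdot\frac52\cdot N\delta^2/5=N\delta^2$.

Now let $s\ge N$ and $j\le N/2$. For every $0\le t<N/2$,

$$\|X(s+j)-X(s)\|\le\|X(t+j)-X(t)\|\le jv+\|\tilde X(t+j)-\tilde X(t)\|.$$

Average over $t$ and use $\frac1N\sum_{t=0}^{N-1}\|\tilde X(t)-(\bar m,0)\|^2\le V^2+\delta^2$. This gives

$$\|X(s+j)-X(s)\|\le jv+C(V+\delta).\tag{14}$$

Applying (14) twice, we get $D(N+1)\le Nv+C(V+\delta)$. The choice of the interval gives $D(0)\le D(N+1)+\delta$. Consequently $\Omega\le D(0)+Nv\le C(Nv+V)$.

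Lemma 7 now yields $V^2\le C\delta(Nv+V)$, so $V\le C\sqrt{N\ell}\,v$. Substituting in (14) completes the proof. □

Call $x\in H$ *$(L,v)$-close* if there is $p\in H$ with $\|x-p\|\le Lv$ and $\nu\|Ap\|\le v$. One stage of constant damping halves $L$ and hardly changes $v$.

**Lemma 9.** *There is $B_0=B_0(\tau)\ge1$ with the following property. Let $B\ge B_0$, $\ell=L/B^4\ge\ell_0$, $s=\lceil B^7L\rceil$ and $v>0$. If $x$ is $(L,v)$-close, then the first component of $U_\ell^s(x,0)$ is $(L/2,(1+C/B)v)$-close.*

*Proof.* Throughout, $B$ is large in terms of $\tau$. Put $X=(x,0)$. Lemma 6(a) gives a point $Y$ of speed at most $v_1=(1+C/B)v$ with

$$\|X-Y\|\le Lv+CB\ell v\le2Lv_1.$$

Take $N=2\lceil B^2\ell\rceil$. Then $\ell\le N\le4B^2\ell\le2L$ and $C_1N(2L)^2/\ell^2\le16C_1B^6L\le s$. By Lemma 8, the point $X^+=U^sX$ satisfies

$$\|U^jX^+-X^+\|\le\frac N2(1+C/B)v\qquad(0\le j\le N/2).$$

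Apply Lemma 2 with $N/2$ in place of $N$ and $t=BN$. It gives a point of speed at most $(1+C/B)v$ within distance $CB^3\ell v$ of $X^+$.

Lemma 6(b) then gives $p^+$ with $\nu\|Ap^+\|\le(1+C/B)v$. Its distance from the first component of $X^+$ is at most $CB^3\ell v=CLv/B\le Lv/2$. □

## 4. Main results

The lower bounds use only planar problems, which satisfy the hypotheses of [15].

**Theorem 10.** *Take any real schedule of length $n\ge1$. Let $\varepsilon_k$ be the largest of the distances from $\alpha_k,\beta_k,\gamma_k$ to $[0,1]$, and put $E=\sum_{k<n}\varepsilon_k$. Let $W$ be the supremum of $\operatorname{res}_n$ over the planar problems, started at $x_0=y_0=z_0=1$. Then:*

*(i) $W\ge1/(n+1)$;*

*(ii) $W\ge1/\big(10\sqrt{n(E+2)}\big)$;*

*(iii) $W\ge1/\sqrt{n+1}$ if $\alpha_k=\beta_k=\gamma_k$ for all $k$.*

Parts (i) and (iii) are standard arguments, included for comparison. Part (ii) treats unrelated sequences.

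*Proof.* By continuity we may allow $|c_i|=1$. For (i) and (ii), take $c_1=\zeta$ and $c_2=c_3=1$, with $|\zeta|=1$. Then $x_k,y_k,z_k$ are polynomials in $\zeta$ of degree at most $k$, with value one at $\zeta=1$. The triangle inequality gives

$$W\ge\max_{|\zeta|=1}|(1-\zeta)x_n(\zeta)|.\tag{15}$$

(i) The polynomial in (15) has derivative $-1$ at $\zeta=1$. Apply Bernstein's inequality.

(ii) Suppose first that $E=0$. Then $x_k,y_k,z_k$ are probability generating functions. We claim that their means satisfy

$$\mu^y_k\le\mu^z_k\le\mu^x_k\le\mu^y_k+1.$$

This holds for $k=0$. It is preserved because the new means lie, respectively, in $[\mu_k^y,\mu_k^z]$, $[\mu_k^z,\mu_k^x]$ and $[\mu_k^x,\mu_k^y+1]$.

Thus each update mixes two distributions whose means differ by at most one. Hoeffding's lemma and simultaneous induction on the three polynomials give

$$x_n(e^s)\le\exp(\mu_n^xs+ns^2/8)\qquad(s\in\mathbb R).\tag{16}$$

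By Markov's inequality, the coefficients whose indices are at distance more than $d$ from $\mu_n^x$ have sum at most $2e^{-2d^2/n}$.

For general $E$, replace each parameter $a$ by $|a|/(|a|+|1-a|)\in[0,1]$. At step $k$ we have $|a|+|1-a|\le e^{2\varepsilon_k}$. So the moduli of the coefficients of $x_n$ are at most $e^{2E}$ times the coefficients for the modified schedule.

Take $d=\sqrt{n(E+2)}$. Let $f$ consist of the terms of $x_n$ whose indices are within $d$ of the modified mean. On the unit circle, $|x_n-f|\le2e^{-4}<0.04$. In particular, $M=\max|f|\ge0.96$.

The polynomial $f$ is a power of $\zeta$ times a polynomial of degree at most $2d$. By Bernstein's inequality, $|f(e^{it})|$ is $2dM$-Lipschitz in $t$. Consider the two points at angular distance $1/(4d)$ from a maximum point. At both we have $|x_n|\ge M/2-0.04\ge0.44$. At one of them, $|1-\zeta|\ge\sin(1/(4d))\ge0.24/d$. Now (15) proves (ii).

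(iii) Take $c_1=c_2=c_3=\zeta$, so that $x_k=y_k=z_k$. For every real $\alpha$,

$$|1-\alpha+\alpha\zeta|^2=1-\alpha(1-\alpha)|1-\zeta|^2\ge1-|1-\zeta|^2/4.$$

Choosing $|1-\zeta|^2=4/(n+1)$, we obtain

$$|1-\zeta|^2|x_n|^2\ge\frac4{n+1}\Big(1-\frac1{n+1}\Big)^n>\frac1{n+1}.\tag{17}$$

This completes the proof. □

**Theorem 11.** *Let $0<\varepsilon\le1$, and let $J$ be $[0,1+\varepsilon]$ or $[-\varepsilon,1]$. There is $C_\varepsilon\ge1$ such that, for every $n\ge2$, some schedule of length $n$ with $\alpha_k\in J$ and $\beta_k,\gamma_k\in\{0,1\}$ has the following property. For every admissible problem, every initial point and every fixed point $x^*$ of $G$,*

$$\operatorname{res}_n=\|x_n-Gx_n\|\le\frac{C_\varepsilon}{n}\|x_0-x^*\|,\qquad\|x_n-x^*\|\le\|x_0-x^*\|.$$

*Proof.* Take $\tau=1/(1+\varepsilon)$ in the first case and $\tau=1+\varepsilon$ in the second. The schedules of Lemma 4 then have the required ranges, so it remains to choose the damping factors.

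For a positive integer $M$ and $0\le j<M$, put

$$L_j=4^M2^{-j},\qquad B_j=B_0(j+1)^2,\qquad\ell_j=L_j/B_j^4,\qquad s_j=\lceil B_j^7L_j\rceil.$$

We have $\ell_j\ge2^M/(B_0^4M^8)\ge\ell_0$ whenever $M\ge M_0(\tau)$.

Run Algorithm 2 from $(x_0,0)$ in $M$ stages. Stage $j$ consists of $2s_j$ sweeps. The first has damping factor $0$, and the others have damping factor $1-1/\ell_j$. The first sweep erases $w$, so the stage sends $(m,w)$ to $U_{\ell_j}^{s_j}(m,0)$. After the last stage, perform $4^M$ sweeps with damping factor $0$. The total number of sweeps is

$$k=4^M+2\sum_{j<M}s_j\le C4^M,$$

because $\sum_j(j+1)^{14}2^{-j}<\infty$.

Put $d=\|x_0-x^*\|$. Comparing with the constant run $(x^*,0)$ in (6) gives $\|m_k-x^*\|\le d$. In particular, we may assume $d>0$.

The point $x_0$ is $(L_0,v_0)$-close with $v_0=d4^{-M}$, as is seen by taking $p=x^*$. The product $\prod_{j\ge0}(1+C/B_j)$ converges. By Lemma 9, the first component after the $M$ stages is therefore $(2^M,Cv_0)$-close.

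The remaining $4^M$ sweeps are the iteration of Lemma 3. Hence

$$\|Am_k\|\le Cv_0+\frac{C2^Mv_0}{\sqrt{4^M}}\le Cd4^{-M}.$$

By Lemma 4, Algorithm 1 reaches $x=m_k$, with residual $\|Am_k\|$, in at most $C_24^M$ steps, where $C_2=C_2(\tau)$. Given $n\ge C_24^{M_0}$, take the largest $M$ with $C_24^M\le n$, and pad the schedule with triples $(0,0,0)$.

For smaller $n$, use $(0,0,1)$ and $(0,1,0)$, followed by zeros. This leaves $x_n=x_0$ with residual at most $2d$, which suffices after enlarging $C_\varepsilon$. □

The two theorems determine the optimal order for every interval containing $[0,1]$.

**Corollary 12.** *Let $J\supseteq[0,1]$ be an interval. For $n\ge2$, up to positive factors depending only on $J$,*

$$R_n(J)\asymp\begin{cases}n^{-1/2},&J=[0,1],\\ n^{-1},&J\ne[0,1].\end{cases}$$

*Any constant in Theorem 11 satisfies $C_\varepsilon\ge1/(10\sqrt\varepsilon)$.*

*Proof.* The lower bounds are Theorem 10(ii) with $E=0$, and Theorem 10(i). For $J=[0,1]$, the upper bound follows from Lemma 4 with zero damping factors and Lemma 3 with $p=x^*$. For $n<5$, use the two-step schedule above. Every larger interval contains one of the intervals of Theorem 11.

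For the last assertion, use $E\le\varepsilon n$ in Theorem 10(ii) and let $n\to\infty$. □

Restarting removes the dependence on the horizon, and also gives a statement about distance to the solution set.

**Corollary 13.** *Let $J$ be as in Theorem 11.*

*(a) There is one infinite schedule in $J$ such that $\min_{k\le n}\operatorname{res}_k\le4C_\varepsilon\|x_0-x^*\|/n$ for all admissible problems and all $n\ge2$.*

*(b) Let $\Lambda\ge1$, and consider the admissible problems satisfying $\operatorname{dist}(x,\operatorname{Fix}G)\le\Lambda\|x-Gx\|$ for all $x$. Some schedule in $J$ of length $\lceil2C_\varepsilon\Lambda\rceil$ halves $\operatorname{dist}(x,\operatorname{Fix}G)$ for all these problems and all initial points. A schedule in $[0,1]$ with this property has length at least $3\Lambda^2$.*

*Proof.* For (a), concatenate the schedules of Theorem 11 of lengths $2,4,8,\dots$. None of them increases $\|x-x^*\|$ from its start to its end. The last one completed by time $n$ has length at least $n/4$.

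The first part of (b) follows directly from Theorem 11. For the second, use the problem in (15) with $|1-\zeta|=1/\Lambda$, which satisfies the error bound. By (16), the coefficients $p_j$ of $x_n$ form a distribution of variance at most $n/4$. Therefore

$$|x_n(\zeta)|^2=1-\frac12\sum_{j,k}p_jp_k|1-\zeta^{j-k}|^2\ge1-\frac n{4\Lambda^2}.$$

So $|x_n|\le1/2$ requires $n\ge3\Lambda^2$. □

## 5. Common elements and general mappings $g_i$

Algorithm 4 of [15] inserts nonexpansive mappings $S_i:K\to K$ in order to find common elements. For $g_i=I$, it is our Algorithm 1 with $F_i=S_iP_K(h_i-\rho_iT_i)$. Under the hypotheses of [15, Theorem 7] this problem is admissible, so Theorem 11 applies to its residual.

The assumption $g_i=I$, however, cannot simply be dropped. For general $g_i$, Algorithm 1 of [15] updates the first unknown by

$$x_{k+1}=(1-\alpha_k)x_k+\alpha_k\{x_k-g_1(x_k)+P_K[h_1(y_k)-\rho_1T_1(y_k)]\},\tag{18}$$

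and the other two similarly.

**Theorem 14.** *For every real schedule of length $n\ge1$, there is a system (1) in $\mathbb C$, with solution zero and with mappings covered by [15, Theorem 4], for which (18) with $x_0=1$ gives*

$$\big|g_1(x_n)-P_K[h_1(y_n)-\rho_1T_1(y_n)]\big|\ge\frac1{\sqrt{n+1}}.$$

*Proof.* Take $K=\mathbb C$, $h_i=T_i=I$, $\rho_i=1$ and $g_i=(1-c)I$ with $|c|<1$. As in special case (b), the constants of [15] can be taken to be $\theta_3=\theta_6=\theta_9=|c|$, with all others zero. The conditions of [15, Theorem 4] then hold, for instance with all three sequences equal to one.

Equation (18) reduces to $x_{k+1}=(1-\alpha_k+\alpha_kc)x_k$, and the quantity to be estimated is $|1-c||x_n|$. Choose $c$ close to the number $\zeta$ in the strict inequality (17). □

## 6. Conclusion

For solvable systems with $g_i=I$ and nonexpansive composite, the optimal residual of the parallel projection algorithm has order $n^{-1/2}$ on the parameter interval $[0,1]$, and order $1/n$ on every larger interval. The faster order requires unequal sequences. By Theorem 10(ii), it also requires their total excess over $[0,1]$ to be at least of order $n$. On the full extended class of [15], no real schedule improves on $n^{-1/2}$.

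Our constants are large, and we make no claim about practical performance. The growth of the best constant $C_\varepsilon$ as $\varepsilon\to0$ remains open, beyond the lower bound of order $\varepsilon^{-1/2}$.

## References

[1] J.M. Altschuler, P.A. Parrilo, Acceleration by stepsize hedging II: silver stepsize schedule for smooth convex optimization, arXiv:2309.16530.

[2] A. Ambainis, E. Bach, A. Nayak, A. Vishwanath, J. Watrous, One-dimensional quantum walks, Proc. 33rd ACM Symposium on Theory of Computing (2001) 37–49.

[3] J.-B. Baillon, R.E. Bruck, The rate of asymptotic regularity is $O(1/\sqrt n)$, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Dekker, New York, 1996, 51–81.

[4] A. Benhadid, New results on projection algorithms for solving systems of general variational inequalities, Applicationes Mathematicae, online first.

[5] Y.J. Cho, X. Qin, Systems of generalized nonlinear variational inequalities and its projection methods, Nonlinear Anal. 69 (2008) 4443–4451.

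[6] R. Cominetti, J.A. Soto, J. Vaisman, On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis, Israel J. Math. 199 (2014) 757–772.

[7] J.P. Contreras, R. Cominetti, Optimal error bounds for non-expansive fixed-point iterations in normed spaces, Math. Program. 199 (2023) 343–374.

[8] M.G. Crandall, T.M. Liggett, Generation of semi-groups of nonlinear transformations on general Banach spaces, Amer. J. Math. 93 (1971) 265–298.

[9] P. Diaconis, S. Holmes, R.M. Neal, Analysis of a nonreversible Markov chain sampler, Ann. Appl. Probab. 10 (2000) 726–752.

[10] F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett. 15 (2021) 405–418.

[11] J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, Proc. 39th International Conference on Machine Learning (2022).

[12] S. Sabach, S. Shtern, A first order method for solving convex bilevel optimization problems, SIAM J. Optim. 27 (2017) 640–660.

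[13] M. Shang, Y. Su, X. Qin, A general projection method for a system of relaxed cocoercive variational inequalities in Hilbert spaces, J. Inequal. Appl. (2007), Article ID 45398.

[14] H. Shugart, J.M. Altschuler, Negative stepsizes make gradient-descent-ascent converge, arXiv:2505.01423.

[15] B.S. Thakur, S. Varghese, Solvability of a system of generalized extended variational inequalities, Adv. Fixed Point Theory 3 (2013) 629–647.

[16] R.U. Verma, Generalized system for relaxed cocoercive variational inequalities and projection methods, J. Optim. Theory Appl. 121 (2004) 203–210.

[17] B. Wang, S. Ma, J. Yang, D. Zhou, Relaxed proximal point algorithm: tight complexity bounds and acceleration without momentum, arXiv:2410.08890.

[18] H. Yang, L. Zhou, Q. Li, A parallel projection method for a system of nonlinear variational inequalities, Appl. Math. Comput. 217 (2010) 1971–1975.

[19] T. Yoon, J. Kim, J.J. Suh, E.K. Ryu, Optimal acceleration for minimax and fixed-point problems is not unique, Proc. 41st International Conference on Machine Learning (2024).
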